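\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Sym}{\mathrm{Sym}^{+}}
\newcommand{\toP}{\overset{\PP}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Log}{Log}

\title{An exact criterion for the weak law of large numbers for the Fr\'echet mean of symmetric laws on non-compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider i.i.d.\ data with a geodesically symmetric law on a non-compact symmetric space of any rank. We prove that the sample Fr\'echet mean converges in probability to the center of symmetry if and only if the largest displacement of the mean caused by deleting one observation tends to zero in probability. No moment, tail or non-degeneracy assumption is made. Without symmetry, the same criterion characterizes concentration around deterministic centers, provided the sample means are bounded in probability. In Euclidean space the criterion is the Kolmogorov--Feller tail condition. In general it cannot be replaced by any condition that is preserved by mixtures: we construct two symmetric laws on $4\times4$ positive-definite matrices that satisfy the weak law while their mixture does not.
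\end{abstract}

Let $\bar X_n$ be the average of i.i.d.\ real random variables $X_1,\dots,X_n$. By the theorem of Kolmogorov and Feller \citep[Section VII.7]{feller},
\begin{equation}\label{KF}
\bar X_n-c_n\toP0\ \text{ for some constants } c_n
\quad\Longleftrightarrow\quad n\PP(|X_1|>n)\to0 .
\end{equation}
Thus one knows exactly which distributions can be averaged consistently. For data in a metric space $(M,d)$ the average is replaced by the sample Fr\'echet mean
\[
\mu_n=\operatorname*{argmin}_{x\in M}\sum_{i=1}^n d^2(x,X_i),
\]
and one would like an equally complete statement.

Sufficient conditions are well developed. Strong laws under moment assumptions are proved in \citet{sturm}, \citet{schotz22} and \citet{jaffe}, and \citet{kendall} give a weak law for non-identical distributions. The closest work is that of \citet{leejung}, who allow an infinite first moment. For a law that is geodesically symmetric about a point $\mu$ of a non-compact symmetric space, they show that $n\PP(d(X_1,\mu)>n)\to0$ implies $\mu_n\toP\mu$. They verify the converse in the flat case, conjecture that it fails in general, and leave a nonlinear converse theorem as an open problem.

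This paper gives a necessary and sufficient condition in the full generality of their i.i.d.\ theorem. The tail condition in \eqref{KF} can be read in two ways: no observation is far away on the scale $n$, or no observation has a visible effect on the average. The two readings differ in negative curvature, because distant observations also make the Fr\'echet function more convex. We show that the second reading remains exact. We also show that the laws satisfying the weak law need not form a convex set, which excludes the usual kinds of tail criteria.

Deleting one observation is a familiar device. It yields finite-sample bounds for Fr\'echet means under moment conditions \citep{escande,schotz26}, and for bounded losses leave-one-out stability characterizes the consistency of empirical risk minimization \citep{mukherjee}. Two difficulties are specific to the present problem. (i) Our hypothesis controls only the largest of the $n$ displacements, and at no rate, whereas an Efron--Stein argument needs the sum of their squares. (ii) The Hessian of the sample Fr\'echet function need not obey a law of large numbers, its eigenvalues can have different orders of magnitude, and $\mu_n$ is not known in advance to stay bounded. We handle (ii) with deterministic inequalities that are uniform in the data, and (i) with an induction on the sample size.

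\section{The weak law and the influence of a single observation}

As in \citet{leejung}, a \emph{non-compact symmetric space} may have a Euclidean factor. That is, $M$ is a simply connected Riemannian symmetric space of non-positive curvature. The main example is the space $\Sym(N)$ of real positive-definite matrices with $d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F$. We write $s_\mu$ for the geodesic reflection in $\mu$. On $\Sym(N)$ we have $s_I(y)=y^{-1}$. The law of $X$ is \emph{geodesically symmetric} about $\mu$ if $s_\mu(X)$ and $X$ are equal in law.

A finite list $B=(y_1,\dots,y_n)$ of points of $M$ has a unique Fr\'echet mean $m(B)$, characterized by $\sum_i\Log_{m(B)}y_i=0$. Lemma 1 of \citet{leejung} states that, for every $x\in M$,
\begin{equation}\label{LJ}
d(x,m(B))\le\Big\|\frac1n\sum_{i=1}^n\Log_xy_i\Big\|_x .
\end{equation}
Throughout, $X,X_1,X_2,\dots$ are i.i.d.\ $M$-valued random variables and $\mu_n=m(X_1,\dots,X_n)$.

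\begin{definition}
For $n\ge2$, let $\mu_{n,-i}$ be the Fr\'echet mean of $X_1,\dots,X_n$ with $X_i$ deleted. The \emph{maximal influence} is
\[
J_n=\max_{1\le i\le n}d(\mu_n,\mu_{n,-i}).
\]
\end{definition}

The statistic $J_n$ is computed from the data alone and does not involve the center.

\begin{theorem}\label{thm:main}
Let $M$ be a non-compact symmetric space, and let the law of $X$ be geodesically symmetric about $\mu$. Then
\[
\mu_n\toP\mu\quad\text{if and only if}\quad J_n\toP0 .
\]
\end{theorem}

The analogous statement is false for general convex M-estimators. For fair $\pm1$ data, with probability tending to one no deletion changes the sample median, and yet the median does not converge in probability.

The symmetry assumption can be dropped when the sample means are bounded in probability.

\begin{theorem}\label{thm:tight}
Let $M$ be a non-compact symmetric space, and let $X$ have any law for which the sequence $(\mu_n)$ is tight. There are deterministic $c_n\in M$ with $d(\mu_n,c_n)\toP0$ if and only if $J_n\toP0$.
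\end{theorem}

In particular, for every law, convergence in probability of $\mu_n$ to a point implies $J_n\toP0$.

One might hope to rewrite the criterion as a comparison between a tail probability and a truncated moment, such as the smallest eigenvalue of a truncated expected Hessian. Such conditions on the law $\nu$ have the form $a_t(\nu)=o(b_t(\nu))$ as $t\to\infty$, with $a_t\ge0$ convex and $b_t>0$ concave in $\nu$. They are therefore preserved by finite mixtures. The next result shows that no such condition is exact on $\Sym(4)$, and neither is any condition on the eigenvalues of $X$ alone.

\begin{theorem}\label{thm:mix}
There are laws $\nu_1,\nu_2$ on $\Sym(4)$, geodesically symmetric about $I$ and with the same distribution of eigenvalues, such that $\mu_n\toP I$ under $\nu_1$ and under $\nu_2$, but not under $(\nu_1+\nu_2)/2$.
\end{theorem}

The proofs reduce to $M=\Sym(N)$. The letter $P$ always denotes a non-zero orthogonal projection of $\R^N$. If $\log y$ has eigenvalues $\ell_1,\dots,\ell_N$, and $P_{ab}$ are the entries of $P$ in a corresponding orthonormal eigenbasis, put
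\[
g_P(y)=\tr(P\log y),\qquad h_P(y)=\sum_{a,b}\varphi(\ell_a-\ell_b)P_{ab}^2,\qquad \varphi(s)=\frac s2\coth\frac s2,
\]
with $\varphi(0)=1$. Then $-g_P(y)$ and $h_P(y)$ are the first two derivatives of $s\mapsto d^2(e^{sP},y)/2$ at zero. For $B=(y_1,\dots,y_n)$ let
\[
G_P(B)=\sum_ig_P(y_i),\qquad H_P(B)=\sum_ih_P(y_i).
\]
Since $\varphi\ge1$, we have $H_P(B)\ge n$. \citet{leejung} point out that a converse theorem would follow from a reversal of \eqref{LJ}. A reverse inequality does hold if $n$ is replaced by the Hessian and only projections are used as directions.

\begin{proposition}\label{prop:two}
Let $B$ be a finite list in $\Sym(N)$, and put $\delta=d(I,m(B))$. Then
\[
1-\exp(-N^{-3/2}\delta)\ \le\ \max_P\frac{|G_P(B)|}{H_P(B)}\ \le\ e^{2\delta}.
\]
\end{proposition}

Proposition \ref{prop:two} is proved in Appendix A, where $g_P$ and $h_P$ are written as integrals of the mean and the variance of a random integer. The ingredients of this representation are known. They are the resolvent formula for the logarithm, which underlies the log-determinant approach to Karcher equations of \citet{palfia}, the norm functions of \citet{kempf}, and the exterior-algebra description of determinantal measures \citep{lyons}. A different data-independent property of $d^2$, self-concordance, is proved by \citet{hirai}.

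Theorems \ref{thm:main} and \ref{thm:tight} are proved in Appendix B. The harder half of Theorem \ref{thm:main} rests on showing by induction that $|G_P|\le\kappa H_P+an^{3/4}$ near $\mu$ with probability at least $9/10$. The induction step has three parts. First, the bound for smaller samples shows that all but boundedly many observations can be reflected in $\mu$ with little change to the gradient. Second, reflecting the remaining observations hardly moves the mean, because $J_n$ is small. We thus obtain two samples with nearly equal gradients and nearly opposite means. Third, along the geodesic joining these means the two gradients have opposite signs, so both are small. The term $an^{3/4}$ allows the induction to start, and it eventually becomes negligible because $H_P\ge n$.

We do not know whether tightness can be omitted from Theorem \ref{thm:tight}. Non-symmetric laws whose sample means drift to infinity are not covered here.

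\section{Examples}

We first compare the criterion with the classical tail condition.

\begin{example}[The Kolmogorov--Feller condition]
On $\R^k$ we have $J_n=\max_i\|X_i-\bar X_n\|/(n-1)$, and the numerator lies between half the diameter of the sample and the diameter. Hence $J_n\toP0$ is equivalent to $\max_{i\le n}\|X_i\|/n\toP0$, that is, to $n\PP(\|X\|>n)\to0$. On a general $M$, inequality \eqref{LJ} with $x=\mu_n$ gives
\[
d(\mu_n,\mu_{n,-i})\le\frac{d(\mu_n,X_i)}{n-1}\le\frac{2\max_{j\le n}d(X_j,\mu)}{n-1}.
\]
So Theorem \ref{thm:main} contains both the i.i.d.\ theorem of \citet{leejung} and its flat converse.
\end{example}

The next two examples use a common construction. Let $\DD=\{y\in\Sym(2):\det y=1\}$. With the metric $\rho=d/\sqrt2$, this is the hyperbolic plane of curvature $-1$. Put
\[
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
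\]
Given a law $Q$ on $\DD\times\DD$, define a law $\nu_Q$ on $\Sym(4)$ as follows. With probability $1/2$, take $X=e^{\xi\sigma}\otimes I_2$, where $\xi$ is standard Cauchy and $\sigma$ is independent and uniform on $\{\sigma_1,\sigma_3\}$. Otherwise take the block-diagonal matrix $X=\mathrm{diag}(U,V)$ with $(U,V)\sim Q$. If the tails of $Q$ are not too heavy, the Cauchy observations hold the sample mean close to $I_2\otimes\DD$. There each block-diagonal observation acts as a pair of points of $\DD$. Lemma \ref{lem:reduce} in Appendix C makes this precise.

\begin{example}[Cauchy tails]
Let $Q$ be the point mass at $(I_2,I_2)$. Then $\nu_Q$ is supported on the hyperbolic plane $\DD\otimes I_2$, and $n\PP(d(X,I)>n)\to2/\pi$. Nevertheless $\mu_n\toP I$ by Lemma \ref{lem:reduce}. The tail condition is thus not necessary, as \citet{leejung} conjectured.
\end{example}

\begin{example}[Outliers that matter only in combination]\label{ex:mix}
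For $j\ge1$ let
\[
\alpha_j=1/j,\qquad K_j=2^{j^2},\qquad n_j=\lceil\exp(K_{j+1}^4)\rceil,\qquad R_j=K_jn_j,
\]
\[
U_j=\exp\{R_j(\sigma_3\cos\alpha_j+\sigma_1\sin\alpha_j)\},\qquad V_j=\sigma_1U_j\sigma_1 .
\]
Let $Q_1$ give mass $1/n_j$ to each of $(U_j,V_j)$ and $(U_j^{-1},V_j^{-1})$. Let $Q_2$ give mass $1/n_j$ to each of $(U_j,U_j^{-1})$ and $(U_j^{-1},U_j)$. In both cases the remaining mass is put at $(I_2,I_2)$. The laws of Theorem \ref{thm:mix} are $\nu_1=\nu_{Q_1}$ and $\nu_2=\nu_{Q_2}$.

For large $j$, each of these pairs has its midpoint at or near $I_2$. If a sample contains both $(U_j,V_j)$ and $(U_j,U_j^{-1})$, however, then $V_j$ and $U_j^{-1}$ pull in slightly different directions and fail to balance the two copies of $U_j$. The net force has order $R_j\alpha_j^2$, which is much larger than $n_j$. The proof is in Appendix C.
\end{example}

\appendix

\section{Proof of Proposition \ref{prop:two} and geometric lemmas}

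After the metrics of its de Rham factors are rescaled, $M$ embeds isometrically in some $\Sym(N)$ as a complete totally geodesic submanifold \citep[Theorem 2.6.5]{eberlein}. Rescaling changes distances by bounded factors. It changes neither means nor reflections, since these are computed factor by factor. The embedding also respects means and reflections. We therefore assume $M=\Sym(N)$, and in Theorem \ref{thm:main} we assume $\mu=I$.

For $q\in GL_N(\R)$ write $q\cdot B=(qy_iq^\top)_i$, so that $m(q\cdot B)=q\,m(B)q^\top$. If $m(B)=I$, then $G_P(B)=0$ for every $P$. Let
\[
\Gamma_r=\{q:\|q\|_{\rm op}\le e^r,\ \|q^{-1}\|_{\rm op}\le e^r\}.
\]
This set contains $x^{-1/2}$ whenever $d(x,I)\le r$. In this appendix, $C$ denotes constants depending only on $N$ and $r$.

\subsection*{An integral representation}

Let $W=\bigwedge^N(\R^N\oplus\R^N)$ with its usual inner product, and let $\pi(q)=\bigwedge^N(q\oplus I)$. For an $N\times N$ matrix $u$ put $\hat u=\frac{d}{ds}\pi(e^{su})|_{s=0}$. For a unit vector $\omega\in W$ define
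\[
q\cdot\omega=\frac{\pi(q)\omega}{\|\pi(q)\omega\|},\qquad e_P(\omega)=\langle\omega,\hat P\omega\rangle,\qquad v_u(\omega)=\dist(\hat u\omega,\R\omega)^2 .
\]
The operator $\hat P$ is symmetric, with spectrum in $\{0,1,\dots,N\}$. Its spectral measure at $\omega$ is the law of a random integer with mean $e_P(\omega)$ and variance $v_P(\omega)$.

For $y=bb^\top$ and $t>0$, let $\omega_t(y)$ be the wedge product of an orthonormal basis of the subspace $\{(bw,\sqrt t\,w):w\in\R^N\}$. We use the factor $qb$ for $qyq^\top$, so that $\omega_t(qyq^\top)=q\cdot\omega_t(y)$ up to an irrelevant sign. The orthogonal projection $\Pi$ onto this subspace has upper left block $A=y(y+tI)^{-1}$. Expanding $\hat u\omega_t(y)$ in the orthonormal basis shows that its component along $\omega_t(y)$ is $\tr\{\Pi(u\oplus0)\}$, and that the remainder has norm $\|(I-\Pi)(u\oplus0)\Pi\|_F$. Hence
\begin{equation}\label{ev}
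e_P(\omega_t(y))=\tr(PA),\qquad v_u(\omega_t(y))=\tr\{u^\top(I-A)uA\}.
\end{equation}
Integrating in an eigenbasis of $y$ gives
\[
E_y(u):=\int_0^\infty v_u(\omega_t(y))\frac{dt}t=\sum_{a,b}\psi(\ell_b-\ell_a)u_{ab}^2,\qquad\psi(s)=\frac s{1-e^{-s}} .
\]
So $E_y$ is a positive-definite quadratic form on all $N\times N$ matrices. The same integration for $e_P$, and the identity $\psi(s)+\psi(-s)=2\varphi(s)$, give
\begin{equation}\label{rep}
g_P(y)=\int_0^\infty\Big\{e_P(\omega_t(y))-\frac{\tr P}{1+t}\Big\}\frac{dt}t,\qquad
h_P(y)=E_y(P)=\int_0^\infty v_P(\omega_t(y))\frac{dt}t .
\end{equation}

For $q\in\Gamma_r$ the operators $\pi(q)^{\pm1}$ have norm at most $C$, and $\pi(q)\hat u\pi(q)^{-1}$ is the operator associated with $quq^{-1}$. Therefore, for all unit vectors $\omega,\omega'$,
\begin{equation}\label{quasi}
v_{quq^{-1}}(q\cdot\omega)\le Cv_u(\omega),\qquad \dist(q\cdot\omega',\R\,q\cdot\omega)\le C\dist(\omega',\R\omega).
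\end{equation}
Applying the first bound to $q$ and to $q^{-1}$ and integrating, we get
\begin{equation}\label{hE}
C^{-1}E_y(q^{-1}Pq)\le h_P(qyq^\top)\le CE_y(q^{-1}Pq)\qquad(q\in\Gamma_r),
\end{equation}
uniformly in $y$.

\subsection*{Spectral gaps}

Let $z$ be a symmetric matrix. The set $\mathrm{spec}(z)\cup\{0\}$ has at most $N$ gaps $(\beta_j,\beta_j')$ between consecutive points. Let $\gamma_j=\beta_j'-\beta_j$. If $\beta_j\ge0$, put $\chi_j=1$ and $P_j=1_{[\beta_j',\infty)}(z)$. Otherwise put $\chi_j=-1$ and $P_j=1_{(-\infty,\beta_j]}(z)$. Then
\begin{equation}\label{gap}
z=\sum_j\chi_j\gamma_jP_j,\qquad \|z\|_F\le N^{3/2}\max_j\gamma_j .
\end{equation}
Projections with equal signs are nested, and projections with opposite signs are mutually orthogonal.

\begin{lemma}\label{lem:mono}
Let $\omega=\omega_t(y)$. For a vector $s=(s_j)$ with $s_j\ge0$, put $\omega^s=\exp(-\frac12\sum_j\chi_js_jP_j)\cdot\omega$. Then $\chi_je_{P_j}(\omega^s)$ is non-increasing in every coordinate of $s$, and
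\[
\chi_j\{e_{P_j}(\omega)-e_{P_j}(\omega^s)\}\ge(1-e^{-s_j})\max\{v_{P_j}(\omega),v_{P_j}(\omega^s)\}.
\]
\end{lemma}

\begin{proof}
The operators $\hat P_j$ commute, and passing from $\omega$ to $\omega^s$ tilts their joint spectral measure exponentially. Derivatives of means are therefore covariances. Polarizing \eqref{ev}, with $A$ the matrix belonging to $\omega^s$, we find
\[
\frac{\partial}{\partial s_k}\chi_je_{P_j}(\omega^s)=-\chi_j\chi_k\tr\{P_j(I-A)P_kA\}.
\]
The trace is symmetric in $j$ and $k$. If $P_jP_k=0$, it equals $-\|P_kAP_j\|_F^2\le0$. If $P_k\le P_j$, it equals
\[
\tr(P_kA)-\tr(P_jAP_kA)\ge\tr\{P_k(A-A^2)\}\ge0 .
\]
This proves the monotonicity. For $k=j$ the derivative is $-v_{P_j}(\omega^s)$.

Next, at any vector $\omega$ of the form $\omega_t(y)$,
\[
\langle\omega,e^{\tau\hat P}\omega\rangle=\det\{I+(e^\tau-1)PA\}=\prod_l(1-a_l+a_le^\tau),
\]
where $a_l\in[0,1]$ are the eigenvalues of $PAP$. The variance after tilting by $\tau$ is thus
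\[
\sum_l\frac{a_l(1-a_l)e^\tau}{(1-a_l+a_le^\tau)^2}\ge e^{-|\tau|}v_P(\omega).
\]
Now go from $0$ to $s$ one coordinate at a time. Moving coordinate $j$ first gives the asserted bound with $v_{P_j}(\omega)$. Moving it last gives the bound with $v_{P_j}(\omega^s)$.
\end{proof}

Suppose that $m(B)=e^z$. Then $e^{-z/2}\cdot B$ has mean $I$. Taking $s=(\gamma_j)$ in Lemma \ref{lem:mono}, integrating as in \eqref{rep} and summing over $B$, we obtain
\begin{equation}\label{lower}
\chi_jG_{P_j}(B)\ge(1-e^{-\gamma_j})H_{P_j}(B)\qquad\text{for every }j .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:two}]
The lower bound follows from \eqref{gap} and \eqref{lower}.

For the upper bound put $x=m(B)$ and $q=x^{-1/2}$, so that $e^{-\delta}I\le x\le e^\delta I$. Let $P'$ be the orthogonal projection onto $q(\operatorname{ran}P)$. Fix $y$ and $t$. Let $(b_l)$ be the ordered eigenvalues of the compression of $t(y+tI)^{-1}$ to $\operatorname{ran}P$, and let $(b_l')$ be those of the compression of $t(qyq+tI)^{-1}$ to $\operatorname{ran}P'$. For non-zero $w\in\operatorname{ran}P$, the Rayleigh quotient of the latter matrix at $qw$ is
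\[
\frac{t\,w^\top(y+tx)^{-1}w}{w^\top x^{-1}w}\le e^{2\delta}\,\frac{t\,w^\top(y+tI)^{-1}w}{w^\top w}.
\]
By the min--max principle, $b_l'\le\min(1,e^{2\delta}b_l)$. Averaging these two bounds with weights $b_l$ and $1-b_l$ gives $b_l'-b_l\le e^{2\delta}b_l(1-b_l)$. Summing over $l$ and using \eqref{ev},
\[
e_P(\omega_t(y))-e_{P'}(\omega_t(qyq))\le e^{2\delta}v_P(\omega_t(y)).
\]
Since $\tr P=\tr P'$ and $G_{P'}(q\cdot B)=0$, formula \eqref{rep} yields $G_P(B)\le e^{2\delta}H_P(B)$. Inverting every point of $B$ changes the sign of $G_P$ and preserves $H_P$ and $\delta$. This gives the same bound for $-G_P(B)$.
\end{proof}

The upper bound deteriorates when the mean is far from $I$. The next lemma replaces it in that case. Its constant does not depend on the position of the mean.

\begin{lemma}\label{lem:far}
Let $m(B)=e^z$, with $z$ written as in \eqref{gap}, and let $\lambda\ge0$. Suppose that $|G_{P_j}(B)|\le\lambda$ whenever $\gamma_j\ge1$. Then, for every $q\in\Gamma_r$ and every $P$,
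\[
|G_P(q\cdot B)|\le C\{H_P(q\cdot B)+\lambda\}.
\]
\end{lemma}

\begin{proof}
Write $z=z_1+z_2$, where $z_1$ collects the terms with $\gamma_j\ge1$. Below, $j$ ranges over these terms. Put $B^*=e^{-z_1/2}\cdot B$. Its mean is $e^{z_2}$, and $\|z_2\|_F\le N^{3/2}$. For $y\in B$ and $t>0$ put
\[
\omega=\omega_t(y),\qquad \omega^*=e^{-z_1/2}\cdot\omega,\qquad \Delta_j=\chi_j\{e_{P_j}(\omega)-e_{P_j}(\omega^*)\},\qquad\Delta=\sum_j\Delta_j .
\]
The monotonicity in Lemma \ref{lem:mono} gives $\Delta_j\ge0$ and $\chi_jG_{P_j}(B^*)\ge\chi_jG_{P_j}(e^{-z/2}\cdot B)=0$. Hence
\begin{equation}\label{budget}
\sum_{y\in B}\int_0^\infty\Delta\,\frac{dt}t=\sum_j\chi_j\{G_{P_j}(B)-G_{P_j}(B^*)\}\le N\lambda .
\end{equation}

We first show that $\Delta$ controls the distance between $\omega$ and $\omega^*$. Let $p$ and $p^*$ be the joint spectral measures of $(\hat P_j)$ at these two vectors, and let $Z\sim p$ and $Z^*\sim p^*$ be independent. Both are vectors of integers. By Lemma \ref{lem:mono}, $Z_j$ and $Z_j^*$ have variance at most $2\Delta_j$, and their means differ by $\Delta_j\le N$. So
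\[
\PP(Z\ne Z^*)\le\EE\|Z-Z^*\|^2\le(N+4)\Delta .
\]
In each joint eigenspace, the component of $\omega^*$ is a positive multiple of the component of $\omega$. Therefore
\[
\langle\omega,\omega^*\rangle=\sum_k\sqrt{p_kp_k^*}\ge\sum_kp_kp_k^*\ge1-(N+4)\Delta .
\]
By \eqref{quasi}, it follows that $\dist(q\cdot\omega^*,\R\,q\cdot\omega)^2\le C\Delta$.

Now let $P$ be arbitrary, and put $v=v_P(q\cdot\omega)$. Let $k$ be an integer nearest to $e_P(q\cdot\omega)$, and let $W_k=\ker(\hat P-k)$. Chebyshev's inequality gives $\dist(q\cdot\omega,W_k)^2\le4v$. Consequently $\dist(q\cdot\omega^*,W_k)^2\le C(v+\Delta)$. Every unit vector $\zeta$ satisfies
\[
|e_P(\zeta)-k|\le N\dist(\zeta,W_k)^2,\qquad v_P(\zeta)\le N^2\dist(\zeta,W_k)^2 .
\]
Thus $|e_P(q\cdot\omega)-e_P(q\cdot\omega^*)|+v_P(q\cdot\omega^*)\le C(v+\Delta)$. By \eqref{rep} and \eqref{budget},
\[
|G_P(q\cdot B)-G_P(q\cdot B^*)|+H_P(q\cdot B^*)\le C\{H_P(q\cdot B)+\lambda\}.
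\]
The mean of $q\cdot B^*$ is within distance $C$ of $I$, so Proposition \ref{prop:two} gives $|G_P(q\cdot B^*)|\le CH_P(q\cdot B^*)$. This completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:tight}, and auxiliary results}

Fix $r>0$, $\kappa\ge1$ and $a\ge0$. Let $\Theta$ be the compact set of pairs $\theta=(q,P)$ with $q\in\Gamma_r$. Write
\[
g_\theta(y)=g_P(qyq^\top),\qquad h_\theta(y)=h_P(qyq^\top),\qquad u_\theta=q^{-1}Pq .
\]
Let $G_\theta(B)$, $H_\theta(B)$ and $E_B$ be the sums of $g_\theta(y)$, $h_\theta(y)$ and $E_y$ over $y\in B$. A list $B$ of length $k$ is called \emph{balanced} if
\[
|G_\theta(B)|\le\kappa H_\theta(B)+ak^{3/4}\qquad\text{for all }\theta\in\Theta .
\]
A \emph{sample} is a list of independent copies of $X$. We use the following condition.
\begin{itemize}
\item[$(\mathrm C_n)$] For each $1\le k<n$, a sample of size $k$ is balanced with probability at least $9/10$.
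\end{itemize}
In this appendix the constants $c,C>0$ depend only on $N$, $r$ and $\kappa$. They do not depend on $a$, on $n$ or on the law of $X$.

We need two standard bounds, both obtained by chaining from the entropy bound for VC classes \citep[Theorem 2.6.7, Corollary 2.2.8 and Theorem 2.14.1]{vdvw}. The constants in them depend only on the VC index.
\begin{itemize}
\item[(V1)] For a countable VC class of sets and $K$ i.i.d.\ points, the expected supremum of the difference between empirical and true probabilities is at most $CK^{-1/2}$. By approximation, the same holds for the closed half-spaces of a finite-dimensional space.
\item[(V2)] For a VC-subgraph class $\mathcal F$ with envelope $F$, fixed points $y_i$ and independent fair signs $\epsilon_i$, we have $\EE\sup_{f\in\mathcal F}|\sum_i\epsilon_if(y_i)|\le C\{\sum_iF(y_i)^2\}^{1/2}$.
\end{itemize}
The functions $y\mapsto\beta\tr\{P\log(qyq^\top)\}$, with $\beta\in\R$, $q$ and $P$ arbitrary, form a VC-subgraph class whose index depends only on $N$. Indeed, by the spectral theorem their subgraphs form a definable family in the real exponential field. This structure is o-minimal \citep{wilkie}, and definable families in o-minimal structures are VC classes \citep{laskowski}.

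For a list $S$, define
\[
F_S(y)=\sup_{\theta\in\Theta}\frac{|g_\theta(y)|}{H_\theta(S)+an^{3/4}} .
\]
The first lemma shows that $(\mathrm C_n)$ forces a tail bound on $F_S$ with exponent smaller than $2$.

\begin{lemma}\label{lem:tail}
Assume $(\mathrm C_n)$. Let $S$ be a sample of size $n'\in[n/3,2n/3]$, independent of $X$. For each $\tau\in(0,1]$ there is an event $\Omega$, determined by $S$, such that
\[
\PP(\Omega^c)\le C\tau^{2/3},\qquad n\PP(\Omega,\ F_S(X)>s)\le Cs^{-4/3}\quad(0<s\le\tau).
\]
In particular, $n\EE[F_S(X)^2;\ \Omega,\ F_S(X)\le\tau]\le C\tau^{2/3}$.
\end{lemma}

\begin{proof}
Let $K$ be a power of two with $2\le K\le n'$, and let $k=\lfloor n'/K\rfloor$. Then $k+1<n$. Let $B_k$ be a sample of size $k$, and let $p(y)$ be the probability that $(B_k,y)$ is balanced. By $(\mathrm C_n)$, $\EE p(X)\ge9/10$. The indicator that $(X_1,\dots,X_{k+1})$ is balanced has variance at most $1/10$, and its conditional expectations given the individual $X_i$ are the independent variables $p(X_i)$. Bessel's inequality gives $(k+1)\operatorname{Var}p(X)\le1/10$. Hence
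\begin{equation}\label{bessel}
\PP(p(X)<1/2)\le\frac1{k+1}\le\frac{3K}n .
\end{equation}

Fix $y$ with $p(y)\ge1/2$. With probability at least $2/5$, both $B_k$ and $(B_k,y)$ are balanced. Subtracting the two gradients then gives
\[
|g_\theta(y)|\le2\kappa H_\theta(B_k)+\kappa h_\theta(y)+4a(n/K)^{3/4}.
\]
By \eqref{hE}, for every $\theta$ we therefore have
\[
\PP\{E_{B_k}(u_\theta)\ge w_\theta(y)\}\ge\tfrac25,\qquad w_\theta(y):=c\{|g_\theta(y)|-\kappa h_\theta(y)-4a(n/K)^{3/4}\}.
\]
Take $K$ disjoint blocks of size $k$ from $S$. Their quadratic forms are independent copies of $E_{B_k}$. The sets $\{E:E(u)\ge w\}$ are half-spaces in the space of quadratic forms. Let $\Omega_K$ be the event that the empirical frequency of every half-space is within $1/5$ of its probability. By (V1), $\PP(\Omega_K^c)\le CK^{-1/2}$. On $\Omega_K$ we have $E_S(u_\theta)\ge Kw_\theta(y)/5$, simultaneously for all $\theta$ and all $y$ with $p(y)\ge1/2$. Using \eqref{hE} again, for these $y$,
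\begin{equation}\label{env}
F_S(y)\le C\{K^{-3/4}+L_S(y)\},\qquad L_S(y):=\sup_{u\ne0}\frac{E_y(u)}{E_S(u)} .
\end{equation}

Regard the forms as $N^2\times N^2$ matrices. By exchangeability, $\tr\{(E_S+E_X)^{-1}E_X\}$ has expectation $N^2/(n'+1)$. This trace exceeds $1/(K+1)$ when $L_S(X)>1/K$. So $\PP(L_S(X)>1/K)\le CK/n$. Combining this with \eqref{bessel} and \eqref{env}, we find a constant $C_1\ge1$ such that
\[
\PP(\Omega_K,\ F_S(X)>C_1K^{-3/4})\le CK/n .
\]
For $K>n'$ this bound is trivial, with $\Omega_K$ the sure event.

For $s\le1$, let $K(s)$ be the least power of two $K\ge2$ with $C_1K^{-3/4}\le s$. Then $s^{-4/3}\le K(s)\le Cs^{-4/3}$. The first two assertions hold with $\Omega$ the intersection of the $\Omega_K$ over all powers of two $K\ge K(\tau)$. The last follows by integrating $2s\cdot Cs^{-4/3}$ over $(0,\tau)$.
\end{proof}

\begin{lemma}\label{lem:couple}
For every $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $N,r,\kappa,\varepsilon$, with the following property. Let $n\ge2$, and assume $(\mathrm C_n)$ and $\PP(J_n>\varepsilon')\le\varepsilon'$. Let $(X_i,X_i')_{i\le n}$ be i.i.d.\ pairs such that $(X_i,X_i')$ and $(X_i',X_i)$ are equal in law. Put $B=(X_i)$ and $B'=(X_i')$. Then there is a sample $B''$ of size $n$ such that, with probability at least $1-\varepsilon$,
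\begin{gather}
|G_\theta(B)-G_\theta(B'')|\le\varepsilon\{H_\theta(B)+H_\theta(B'')+an^{3/4}\}\quad\text{for all }\theta\in\Theta,\label{close}\\
d(m(B''),m(B'))\le\varepsilon.\label{means}
\end{gather}
\end{lemma}

\begin{proof}
Split the indices into halves $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Given one half of the array and the unordered pairs of the other half, the orderings of those pairs are independent and uniform. Hence the law of the array is unchanged if we exchange $X_i$ and $X_i'$ on a subset of one half, provided the subset is determined by the unordered pairs of that half and by the other half. Call such an operation a \emph{swap}.

Let $\tau\in(0,1]$ and $S_1=(X_i)_{i\in I_1}$. Call $i\in I_2$ \emph{large} if $\max\{F_{S_1}(X_i),F_{S_1}(X_i')\}>\tau$, and \emph{small} otherwise. Put $X_i''=X_i$ for large $i$ and $X_i''=X_i'$ for small $i$. Let $S_2=(X_i'')_{i\in I_2}$. Then classify the indices $i\in I_1$ and define $X_i''$ in the same way, using $F_{S_2}$. Both steps are swaps. Thus $B''=(X_i'')$ is a sample, and $S_2$ is a sample independent of the pairs in $I_1$.

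Let $\Omega$ be the event of Lemma \ref{lem:tail} for $S_1$. Given $S_1$ and the unordered pairs in $I_2$, the sum
\[
D_\theta=\sum_{i\in I_2\text{ small}}\frac{g_\theta(X_i)-g_\theta(X_i')}{H_\theta(S_1)+an^{3/4}}
\]
is a difference of two sums of the type in (V2), with envelope $F_{S_1}$. By (V2), Jensen's inequality and Lemma \ref{lem:tail},
\[
\EE\big[\sup_\theta|D_\theta|;\Omega\big]\le C\tau^{1/3},\qquad \EE\big[\#\{i\in I_2\text{ large}\};\Omega\big]\le C\tau^{-4/3}.
\]
The same bounds hold for $I_1$, with $S_2$ in place of $S_1$. Note that $S_1$ is part of $B$ and $S_2$ is part of $B''$. By Markov's inequality we can choose $\tau$, and then an integer $L$, such that with probability at least $1-\varepsilon/2$ the bound \eqref{close} holds and each half has at most $L$ large indices. Both $\tau$ and $L$ depend only on $N,r,\kappa,\varepsilon$.

It remains to pass from $B''$ to $B'$. For $0\le l\le L$, let $B^{1,l}$ be obtained from $B''$ by replacing $X_i$ with $X_i'$ at the first $l$ large indices of $I_1$, or at all of them if there are fewer. Let $B^{2,l}$ be obtained by doing this at all large indices of $I_1$ and at the first $l$ large indices of $I_2$. Each of these lists arises from the original array by a swap in $I_2$ followed by a swap in $I_1$, so each is a sample. With probability at least $1-(2L+2)\varepsilon'$, all of them have maximal influence at most $\varepsilon'$. Two such lists that differ in one entry have means within $2\varepsilon'$, as one sees by deleting that entry. If each half has at most $L$ large indices, then $B^{1,0}=B''$, $B^{1,L}=B^{2,0}$ and $B^{2,L}=B'$. In that case $d(m(B''),m(B'))\le4L\varepsilon'$. Take $\varepsilon'=\varepsilon/(4L+4)$.
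\end{proof}

\begin{lemma}\label{lem:mid}
Let $B,B''$ be lists of length $n$ that satisfy \eqref{close} with $\varepsilon\le1/4$. Suppose that the midpoint $x$ of their means satisfies $d(x,I)\le r$. Write $m(x^{-1/2}\cdot B)=e^z$, with $z$ as in \eqref{gap}.
\begin{itemize}
\item[(a)] If $\gamma_j\ge1$, then $|G_{P_j}(x^{-1/2}\cdot B)|\le2\varepsilon an^{3/4}$.
\item[(b)] If $an^{3/4}\le2n$, then $d(x,m(B))\le4N^{3/2}\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
The mean of $x^{-1/2}\cdot B''$ is $e^{-z}$. The matrix $-z$ has the same $\gamma_j$ and $P_j$ as $z$, with opposite signs $\chi_j$. Put $\theta=(x^{-1/2},P_j)$ and $H=H_\theta(B)+H_\theta(B'')\ge2n$. By \eqref{lower}, $G_\theta(B)$ and $G_\theta(B'')$ have opposite signs. So $D=|G_\theta(B)|+|G_\theta(B'')|$ satisfies
\[
(1-e^{-\gamma_j})H\le D\le\varepsilon(H+an^{3/4}).
\]
If $\gamma_j\ge1$, then $H\le2D$, and (a) follows. If $an^{3/4}\le2n$, then $1-e^{-\gamma_j}\le2\varepsilon$. Hence $\gamma_j\le4\varepsilon$ for every $j$, and (b) follows from \eqref{gap}.
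\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Fix $\varepsilon\in(0,1/10]$. By tightness there is $r$ such that $\PP(d(\mu_k,I)\le r)\ge1-\varepsilon$ for all $k$. If $d(m(B),I)\le r$ and $q\in\Gamma_r$, then $d(m(q\cdot B),I)\le(1+2\sqrt N)r$. By Proposition \ref{prop:two}, $(\mathrm C_n)$ holds for all $n$ with $a=0$ and $\kappa=\exp\{2(1+2\sqrt N)r\}$.

\emph{Sufficiency.} Suppose that $J_n\toP0$. For large $n$, apply Lemma \ref{lem:couple} with $B'$ independent of $B$. With probability at least $1-3\varepsilon$, both \eqref{close} and \eqref{means} hold, and $m(B)$ and $m(B'')$ lie within $r$ of $I$. Their midpoint then also lies within $r$ of $I$. Lemma \ref{lem:mid}(b) gives
\[
d(m(B),m(B'))\le(8N^{3/2}+1)\varepsilon .
\]
Since $\varepsilon$ is arbitrary, $\EE[1\wedge d(m(B),m(B'))]\to0$. By Fubini's theorem there are points $c_n$ with $\EE[1\wedge d(\mu_n,c_n)]\to0$. They can be chosen among the values of $m(B')$, so they lie in the original space.

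\emph{Necessity.} Suppose that $d(\mu_n,c_n)\toP0$. By \eqref{LJ}, $d(\mu_{n-1},\mu_n)\le d(\mu_{n-1},X_n)/n$, which tends to zero in probability by tightness. Thus $d(\mu_{n-1},c_n)\toP0$.

Split the indices into halves as before, and let $S=(X_i)_{i\in I_1}$. It is enough to bound the influence of the indices in $I_2$, since the same argument applies to $I_1$. Put $T=n\PP(F_S(X)>\tau\mid S)$. By Lemma \ref{lem:tail} we can choose $\tau\le\varepsilon$, and then $L$, such that $\PP(T>L)\le\varepsilon$ for all $n\ge2$.

First consider $i\in I_2$ with $F_S(X_i)\le\tau$, and suppose that $d(\mu_n,I)\le r$. Let $B_{-i}$ be the sample with $X_i$ deleted. For $\theta=(\mu_n^{-1/2},P)$, the full sample has $G_\theta=0$, so
\[
|G_\theta(B_{-i})|=|g_\theta(X_i)|\le\tau H_\theta(S)\le\tau H_\theta(B_{-i}).
\]
The lower bound of Proposition \ref{prop:two} gives $d(\mu_n,\mu_{n,-i})\le2N^{3/2}\varepsilon$.

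For the other indices we use that $X_i$ is independent of $(S,\mu_{n,-i})$. This gives
\[
\sum_{i\in I_2}\PP\big(T\le L,\ F_S(X_i)>\tau,\ d(\mu_{n,-i},c_n)>\varepsilon\big)\le L\,\PP(d(\mu_{n-1},c_n)>\varepsilon)\to0 .
\]
Since also $\PP(d(\mu_n,c_n)>\varepsilon)\to0$, we conclude that
\[
\limsup_{n\to\infty}\PP\Big(\max_{i\in I_2}d(\mu_n,\mu_{n,-i})>2N^{3/2}\varepsilon\Big)\le2\varepsilon .
\]
As $\varepsilon$ is arbitrary, $J_n\toP0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\mu_n\toP I$, then $(\mu_n)$ is tight and Theorem \ref{thm:tight} gives $J_n\toP0$.

Conversely, suppose that $J_n\toP0$. We choose the constants in the following order. Let $\kappa\ge1$ be a constant for which Lemma \ref{lem:far} holds on $\Gamma_2$, and define $\Theta$ with $r=1$. Put $\varepsilon_0=1/(10\kappa)$, and let $\varepsilon_0'$ be the corresponding number in Lemma \ref{lem:couple}. It does not depend on $a$. Choose $n_0\ge2$ such that $\PP(J_n>\varepsilon_0')\le\varepsilon_0'$ for all $n\ge n_0$. Finally choose $a$ so large that $(\mathrm C_{n_0})$ holds. This is possible because $\sup_\theta|G_\theta(B)|$ is finite for every finite list $B$.

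We apply Lemma \ref{lem:couple} with $X_i'=X_i^{-1}$. These pairs are exchangeable by geodesic symmetry, and $m(B')=m(B)^{-1}$. The midpoint of $m(B)$ and $m(B')$ is therefore $I$. By convexity of the metric, \eqref{means} implies that the midpoint $x$ of $m(B)$ and $m(B'')$ satisfies
\begin{equation}\label{xnear}
d(x,I)\le\varepsilon/2 .
\end{equation}

\emph{Step 1: $(\mathrm C_n)$ holds for all $n$.} Assume $(\mathrm C_n)$ for some $n\ge n_0$, and take $\varepsilon=\varepsilon_0$. With probability at least $9/10$, both \eqref{close} and \eqref{xnear} hold. On this event, Lemma \ref{lem:mid}(a) shows that $x^{-1/2}\cdot B$ satisfies the hypothesis of Lemma \ref{lem:far} with $\lambda=2\varepsilon_0an^{3/4}$. For $q\in\Gamma_1$ we have $qx^{1/2}\in\Gamma_2$ and $q\cdot B=qx^{1/2}\cdot(x^{-1/2}\cdot B)$. Hence, for all $\theta\in\Theta$,
\[
|G_\theta(B)|\le\kappa\{H_\theta(B)+2\varepsilon_0an^{3/4}\}\le\kappa H_\theta(B)+an^{3/4}.
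\]
So $B$ is balanced with probability at least $9/10$, which proves $(\mathrm C_{n+1})$.

\emph{Step 2: convergence.} Now let $\varepsilon\in(0,1/4]$ be arbitrary. By Step 1, Lemma \ref{lem:couple} applies for all large $n$. Also $an^{3/4}\le2n$ for all large $n$. By \eqref{xnear} and Lemma \ref{lem:mid}(b),
\[
d(\mu_n,I)\le(4N^{3/2}+\tfrac12)\varepsilon
\]
with probability at least $1-\varepsilon$. Thus $\mu_n\toP I$.
\end{proof}

\section{Technical details for the examples and proof of Theorem \ref{thm:mix}}

In this appendix $c,C>0$ are absolute constants. For a sample from $\nu_Q$, let $(Y_i,Y_i')$ be the pair of blocks of $X_i$ if $X_i$ was drawn from the block-diagonal part. If $X_i=e^{\xi_i\sigma^{(i)}}\otimes I_2$ was drawn from the Cauchy part, let $(Y_i,Y_i')=(I_2,I_2)$. Let $w_n\in\DD$ be the Fr\'echet mean of the $2n$ points $Y_1,Y_1',\dots,Y_n,Y_n'$.

\begin{lemma}\label{lem:reduce}
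If $T_n:=\sum_{i\le n}\{\rho(Y_i,I_2)+\rho(Y_i',I_2)\}=o_\PP(n\sqrt{\log n})$, then $d(\mu_n,I_2\otimes w_n)\toP0$.
\end{lemma}

\begin{proof}
By \eqref{LJ}, $\rho_n:=\rho(w_n,I_2)\le T_n/(2n)=o_\PP(\sqrt{\log n})$. Put $q=I_2\otimes w_n^{-1/2}$, $B=(X_1,\dots,X_n)$ and $\Sigma=\sum_i\log(qX_iq)$. A Cauchy observation contributes
\[
\xi_i\sigma^{(i)}\otimes I_2-I_2\otimes\log w_n
\]
to $\Sigma$. Since $\tr\sigma^{(i)}=0$, the first-order condition for $w_n$ says that $\Sigma$ is orthogonal to $\mathcal A=I_2\otimes\R^{2\times2}$. A sum of at most $n$ independent standard Cauchy variables is $O_\PP(n)$, so
\[
\|\Sigma\|_F\le O_\PP(n)+C(T_n+n\rho_n)=o_\PP(n\sqrt{\log n}).
\]
With $\beta_P=\dist(P,\mathcal A)$, we have $|G_P(q\cdot B)|\le\beta_P\|\Sigma\|_F$ for every $P$.

For $\sigma\in\{\sigma_1,\sigma_3\}$, let $P^\sigma=\{P-(\sigma\otimes I_2)P(\sigma\otimes I_2)\}/2$. This is the part of $P$ that connects the two eigenspaces of $\sigma\otimes I_2$. Each of $\sigma_1,\sigma_3,\sigma_1\sigma_3$ anticommutes with $\sigma_1$ or with $\sigma_3$. Hence $\|P^{\sigma_1}\|_F^2+\|P^{\sigma_3}\|_F^2\ge\beta_P^2$. The eigenvalues of $\log w_n$ are $\pm\rho_n$, and $\varphi(s)\ge|s|/2$. So a Cauchy observation with $|\xi_i|\ge2\rho_n$ satisfies
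\[
h_P(qX_iq)\ge\tfrac12|\xi_i|\,\|P^{\sigma^{(i)}}\|_F^2 .
\]
For each $\sigma$, the sum of $|\xi_i|$ over the Cauchy observations with $\sigma^{(i)}=\sigma$ and $\sqrt{\log n}\le|\xi_i|\le\sqrt n$ has mean at least $cn\log n$ and variance at most $Cn^{3/2}$, for large $n$. Thus, with probability tending to one, every $P$ satisfies
\[
H_P(q\cdot B)\ge\max(n,\ c\beta_P^2\,n\log n)\ge\sqrt c\,\beta_P\,n\sqrt{\log n}.
\]
It follows that $\max_P|G_P(q\cdot B)|/H_P(q\cdot B)\toP0$. Proposition \ref{prop:two} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Use the laws of Example \ref{ex:mix}, and put $Q_3=(Q_1+Q_2)/2$, so that $\nu_{Q_3}=(\nu_1+\nu_2)/2$. Both $\nu_1$ and $\nu_2$ are invariant under inversion. Call the pairs built from $U_j$ and $V_j$ \emph{generation $j$}. They all give matrices with eigenvalues $e^{\pm R_j}$, each twice. Hence $\nu_1$ and $\nu_2$ have the same distribution of eigenvalues.

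Let $n_j\le n<n_{j+1}$. The probability that the sample contains a generation beyond $j+1$ is $O(n_{j+1}/n_{j+2})$, which tends to zero. The expected contribution of the other generations to $T_n$ is at most $CnK_{j+1}\le Cn(\log n)^{1/4}$. So Lemma \ref{lem:reduce} applies to $Q_1$, $Q_2$ and $Q_3$, and it suffices to study $w_n$.

\emph{Case $Q_2$.} Here $Y_i'=Y_i^{-1}$ for all $i$, so $w_n=I_2$.

\emph{Case $Q_1$.} The isometry $y\mapsto\sigma_1y\sigma_1$ exchanges $Y_i$ and $Y_i'$. Hence $w_n=e^{s_n\sigma_1}$, where $s_n$ minimizes the sum of the convex functions $f_i(s)=\rho^2(e^{s\sigma_1},Y_i)$. If the $i$th pair is of generation $j$, then $f_i$ is minimized at the foot of a perpendicular, where $|\tanh s|=\tanh R_j\sin\alpha_j$. Given $\varepsilon>0$, choose $j_0$ such that this minimizer lies in $(-\varepsilon,\varepsilon)$ for all $j\ge j_0$. All terms of generation at least $j_0$ are then increasing at $\varepsilon$ and decreasing at $-\varepsilon$. The remaining terms have bounded derivatives at $\pm\varepsilon$, and their expected contribution is an even, strictly convex function of $s$. By the law of large numbers, their sum is also increasing at $\varepsilon$ and decreasing at $-\varepsilon$, with probability tending to one. Thus $s_n\toP0$.

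\emph{Case $Q_3$.} Take $n=n_j$. With probability tending to $e^{-1}/16$, the sample contains exactly two pairs of generation at least $j$, namely $(U_j,V_j)$ and $(U_j,U_j^{-1})$. By Markov's inequality, with probability tending to one the earlier generations contribute at most $jnK_{j-1}$ to $T_n$. We claim that $\rho(w_n,I_2)>1$ when both events occur and $j$ is large.

Suppose instead that $\rho(w_n,I_2)\le1$. The distances $r_0,r_1,r_2$ from $w_n$ to $U_j,V_j,U_j^{-1}$ then lie in $[R_j-1,R_j+1]$. The points $V_j$ and $U_j^{-1}$ subtend the angle $2\alpha_j$ at $I_2$. Let $\beta$ be the angle they subtend at $w_n$. The hyperbolic law of cosines, applied at both vertices, gives
\[
\sinh^2R_j\,\sin^2\alpha_j=\sinh^2\frac{r_1-r_2}2+\sinh r_1\sinh r_2\sin^2\frac\beta2 .
\]
So $\beta\ge c\alpha_j$ for large $j$. Let $\beta_1$ and $\beta_2$ be the angles at $w_n$ between the direction opposite to $U_j$ and the directions of $V_j$ and $U_j^{-1}$. Then $\beta_1+\beta_2\ge\beta$. Projecting the first-order condition for $w_n$ on the direction of $U_j$, we get
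\[
2r_0-r_1\cos\beta_1-r_2\cos\beta_2\le2n+jnK_{j-1}.
\]
The left side is at least $R_j\{1-\cos(\beta/2)\}-4\ge cnK_j/j^2-4$. Since $K_j/K_{j-1}=2^{2j-1}$, this is impossible for large $j$. The claim follows, and so $\mu_n$ does not converge in probability to $I$ under $(\nu_1+\nu_2)/2$.
\end{proof}

\end{document}
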